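# Marginally coupled quantitative-sequence designs that approach the maximin distance bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantitative-sequence design specifies the amounts and the order of $m$ components in each of $n=km$ runs. The marginally coupled designs of Wang, Liu and Xiao have Hamming distance at least $m-3$, but their $L_1$- and $L_2$-distances are at most about $1/k$ of the Latin hypercube bounds. For suitable large powers of two $m$ and all even $k$ with $C\log m\le k\le m/5$, we bring both distances within any prescribed relative error of these bounds, where $C$ depends on the error. The Hamming distance rises to $m-2$, and pair balance, marginal coupling and average correlation $\mathcal O(1/m)$ are retained. We show that such a gain is impossible at Hamming distance $m-1$, and also at distance $m-\mathcal O(1)$ when $k=o(\log m/\log\log m)$. If distance $m-o(m)$ is allowed and $m$ is sufficiently divisible, the best limiting $L_1$-efficiency is exactly $1-1/\{k(k-1)\}$.

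## 1. Introduction

The outcome of a combination therapy, a chemical pretreatment or a job schedule can depend both on how much of each component is used and on the order of the components. Xiao et al. (2024) developed Gaussian process models for such quantitative-sequence (QS) factors. A QS design $D=(X,O)$ has an $n\times m$ matrix $X$ of quantities and an $n\times m$ matrix $O$ whose rows are permutations of the components. There are space-filling constructions for each part separately, such as Wang, Xiao and Xu (2018) for $X$ and Shao et al. (2026) for $O$. Joining the two parts is more difficult.

The closest work is Wang, Liu and Xiao (2025), hereafter WLX. Their main theorem treats $m=p-1$ with $p$ an odd prime, and $n=km$ with $2\le k\le m+1$. It gives a marginally coupled, pair-balanced design with Hamming distance $d_H(O)\ge m-3$ and average absolute correlation $r_{ave}(O)=\mathcal O(1/m)$. However, $X$ consists of $k$ clusters of $m$ points. Its $L_1$-distance is about $m^2/3$, while the Latin hypercube bound is about $km^2/3$. WLX showed that for $k=2$ this loss is unavoidable under their Hamming distance conditions, and asked how to improve $X$ for $k\ge3$.

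Clustering also occurs in the original marginally coupled designs of Deng, Hung and Lin (2015). He, Lin and Sun (2017, 2019) avoided it, when the qualitative part is an orthogonal array, by letting different quantitative columns induce different partitions of the runs. We follow this principle. The task is then to find a pair-balanced set of permutations, any two of which agree in very few positions, that splits into Latin squares in many ways.

Table 1 summarizes our constructions. The efficiencies $\mathrm{eff}_1,\mathrm{eff}_2\le1$ are defined in Section 2, and
$$e_q(k)=1-\frac{1-k^{-q}}{(k-1)^2},\qquad q=1,2. \tag{1}$$

**Table 1.** Pair-balanced, marginally coupled designs. Here $\varepsilon>0$ and a power of two $s\ge2$ are arbitrary but fixed, $C=C(s,\varepsilon)$ and $M=M(\varepsilon)$.

| | $m$ | $k$ | $d_H(O)$ | $r_{ave}(O)$ | $\mathrm{eff}_q(X)$ |
|---|---|---|---|---|---|
| WLX | $p-1$ | $2\le k\le m+1$ | $\ge m-3$ | $\mathcal O(1/m)$ | $\le(1+1/m)k^{-q}$ |
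| Theorem 1 | large power of $s$ | even, $C\log m\le k\le m/5$ | $m-2$ | $<5/(m-1)$ | $\ge1-1/s-\varepsilon$ |
| Proposition 1 | $p-1$, $p\ge5$ | $m$ | $\ge m-3$ | $\mathcal O(1/m)$ | $\ge1/2-o(1)$ |
| Theorem 3 | large multiple of $M$ | $2\le k\le m+1$ | $\ge(1-\varepsilon)m$ | $\le15/\sqrt m$ | $\ge e_q(k)-\varepsilon$ |

Theorem 1 is the main result. The upper bounds of Theorem 2 show that its Hamming distance is best possible and that its lower limit on $k$ is best possible up to a factor of order $\log\log m$. They also show that the constant $e_q(k)$ in Theorem 3 is sharp.

Section 2 gives the criteria. Section 3 constructs designs for large $k$, Section 4 treats general $k$, and Section 5 discusses what remains open. Proofs are in the Appendix.

## 2. Optimality criteria for QS designs

Throughout, $n=km$ with $k\ge2$, $[m]=\{1,\ldots,m\}$, $q\in\{1,2\}$, and logarithms are natural.

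### 2.1 Criteria for the quantitative design $X$

We require $X$ to be a Latin hypercube design (LHD), so each column is a permutation of $[n]$. Let $d_q(X)$ be the smallest $L_q$-distance between two runs, and put
$$\mathrm{eff}_1(X)=\frac{d_1(X)}{(n+1)m/3},\qquad \mathrm{eff}_2(X)=\frac{d_2(X)^2}{n(n+1)m/6}.$$
The denominators are the corresponding averages over all pairs of runs (Zhou and Xu, 2015). Hence $\mathrm{eff}_q(X)\le1$ for every LHD, coupled or not.

### 2.2 Criteria for the sequence design $O$

The design $O$ is *pair-balanced* if each ordered pair of distinct components occupies adjacent positions exactly $k$ times. For distinct runs $u,v$, let $A(u,v)$ be the number of positions at which they have the same component. Then $d_H(O)=m-\max_{u\ne v}A(u,v)\le m-1$. With the components labeled by $[m]$, $r_{ave}(O)$ is the average absolute correlation between distinct columns of $O$.

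### 2.3 Criterion for joining $X$ and $O$

A *resolution* of $O$ is a partition of its runs into $k$ Latin squares, called classes. A set of runs with pairwise $A=0$ has at most $m$ members. Therefore any coloring of the runs with $k$ colors in which runs of the same color have $A=0$ is a resolution.

Put $f_j(u)=\lceil x_{uj}/m\rceil\in[k]$. The design $(X,O)$ is *marginally coupled* if, for every $j$, the runs having a given component in a given position take each value of $f_j$ exactly once. Equivalently, every $f_j$ is a resolution. WLX use one resolution for all $j$. The next lemma measures the benefit of having many.

**Lemma 1.** *Suppose a random resolution of $O$ places any two distinct runs in the same class with probability at most $\sigma\le1$. Then there is an LHD $X$ such that $(X,O)$ is marginally coupled and, for both $q=1,2$,*
$$\mathrm{eff}_q(X)\ge1-\Big(\sigma-\frac1k\Big)\Big(1+\frac1k\Big)^{q-1}-\mathcal O\Big(\sqrt{\frac{\log n}{m}}\Big),$$
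*with an absolute implied constant. The main term is at least $1-\sigma$, and it equals $e_q(k)$ when $\sigma=1/(k-1)$.*

**Example 1.** Let $Q\ge3$ be a prime power, and let $O$ be the sharply 3-transitive group $PGL_2(Q)$ on $m=Q+1$ points. It is pair-balanced, with $d_H(O)=m-2$ and $k=Q(Q-1)$. Choose $z$ uniformly among the $k$ points of $\mathbb F_{Q^2}\setminus\mathbb F_Q$, and color the run $g$ by $g(z)$. Two distinct maps that agree at $z$ also agree at its conjugate, and hence nowhere else. So this is a resolution with $\sigma=2/k$, and both efficiencies tend to one as $Q\to\infty$. This design needs about $m^3$ runs. The next section needs only order $m\log m$ runs for any fixed efficiency below one.

## 3. Optimal QS designs for large $k$

### 3.1 The case where $m$ is a power of two

Let $s\ge2$ be a power of two and $m\ge4$ a power of $s$. Write $F=\mathbb F_m$, and let $\mathrm{Tr}:F\to\mathbb F_2$ and $T:F\to\mathbb F_s$ be the trace maps. Let $F_0=\ker\mathrm{Tr}$ and $V=F_0\times\mathbb F_2$, so that $|V|=m$. Fix $y_0\in F_0\setminus\{0\}$ and put $\tau=1/y_0$. With the convention $1/0=0$, define
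$$K_0=\{a\in F:\ \mathrm{Tr}(1/a)=\mathrm{Tr}(1/(a+\tau))=1\}.$$

**Step 1.** Choose a $k$-element set $K\subseteq K_0$ with $K+\tau=K$. Index runs by $(a,b)\in K\times F$ and positions by $(y,i)\in V$. In this run and position, place the component
$$\pi_a(y,i)+b,\qquad\text{where }\ \pi_a(y,i)=ay+i.$$
Since $a\neq0$ and $1/a\notin F_0$, the $\mathbb F_2$-linear map $\pi_a:V\to F$ is bijective. So the runs with a given $a$ form a Latin square $L_a$.

**Step 2.** Let $g$ be a primitive element of $F$. Take an $\mathbb F_2$-linear bijection $F\to V$ that sends $1+g^{-1}$ to $(y_0,0)$ and $1$ to $(y_0,1)$. List the positions as the images of $0,1,g,\ldots,g^{m-2}$, in this order.

**Step 3.** Identify $F$ additively with $\mathbb F_2^\ell$, where $m=2^\ell$. For $i\in[\ell]$, let
$$h_i(x)=x_i+x_{i+1}x_{i+2}+x_{i+3}x_{i+4}+\cdots\pmod 2,$$
with $\lfloor(\ell-i)/2\rfloor$ products. Label the component $x$ by $\varphi(x)=1+\sum_i2^{\ell-i}h_i(x)$. The system is triangular, so $\varphi$ is a bijection onto $[m]$. This defines $O$.

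Step 1 modifies the classical affine permutation array (see Colbourn, Kløve and Ling, 2004) by using half of its positions twice. Step 2 uses the standard geometric R-sequencing of a finite field (see Friedlander, Gordon and Miller, 1978). Step 3 uses the quadratic bent functions of Rothaus (1976).

The omitted affine positions make it possible to recut the squares $L_a$.

**Lemma 2.** *Suppose the line $a+\mathbb F_s\xi$, with $\xi\ne0$, lies in $K$. Then the runs of the $s$ squares on this line can be repartitioned into $s$ Latin squares so that $(a',b)$ and $(a',b')$ are separated whenever $T((b+b')/\xi)\ne0$.*

We therefore need a set $K$ that has many well-spread lines through each point.

**Lemma 3.** *Fix $s$, put $\mu=4^{1-s}$, and fix $0<\eta\le\mu/4$. There is $C$ such that the following holds for all large powers $m$ of $s$ and all even $k$ with $C\log m\le k\le m/5$. There are a set $K$ as in Step 1 and a set $U\subseteq F\setminus\{0\}$ of at least $\log m$ elements, pairwise non-proportional over $\mathbb F_s$, such that $U_a=\{\xi\in U:a+\mathbb F_s\xi\subseteq K\}$ satisfies*
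$$|U_a|\le(\mu+2\eta)|U|,\qquad \#\{\xi\in U_a:T(\delta/\xi)\ne0\}\ge\{\mu(1-1/s)-5\eta\}|U|$$
*for all $a\in K$ and all $\delta\in F\setminus\{0\}$.*

**Step 4.** Take $K$ and $U$ from Lemma 3. Partition the lines in $K$ with directions in $U$ into matchings, as specified in the proof of Theorem 1. Choose one matching uniformly, recut along its lines by Lemma 2, and keep the other squares $L_a$. Apply Lemma 1 to this random resolution to obtain $X$.

**Theorem 1.** *Let $s\ge2$ be a power of two and $\varepsilon>0$. There are $C$ and $m_0$ such that, for every power $m\ge m_0$ of $s$ and every even $k$ with $C\log m\le k\le m/5$, Steps 1–4 give a design with $n=km$ runs and the following properties:*

(i) *$O$ is pair-balanced;*

(ii) *$d_H(O)=m-2$;*

(iii) *$r_{ave}(O)<5/(m-1)$;*

(iv) *$d_1(X)\ge(1-1/s-\varepsilon)\,(n+1)m/3$ and $d_2(X)^2\ge(1-1/s-\varepsilon)\,n(n+1)m/6$;*

(v) *$(X,O)$ is marginally coupled.*

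Both distances in (iv) exceed those of any single-resolution design by a factor of order $k$. Letting $s\to\infty$ and $\varepsilon\to0$ slowly gives the following.

**Corollary 1.** *Let $m=2^\ell$, where $\ell$ runs through a sequence that is eventually divisible by every fixed integer. If $k\le m/5$ is even and $k/\log m\to\infty$, there are designs with properties (i), (ii), (iii) and (v) for which $\mathrm{eff}_1(X)\to1$ and $\mathrm{eff}_2(X)\to1$. Thus $X$ is asymptotically maximin among all LHDs under both distances.*

### 3.2 The case $m=p-1$ and $k=m$

For the values of $m$ used by WLX, a simple array with two resolutions already gains a factor of order $k$ when $k=m$. Define a permutation $\psi$ of $\mathbb F_p^*$ by $\psi(1)=1$ and $\psi(z)=1-z$ for $z\ne1$. This is the map behind the Costas arrays of Golomb (1984), completed by contraction as in Bereg et al. (2018). Let $W$ be the Williams transformation, with $W(z)=2z$ for $z<p/2$ and $W(z)=2(p-z)-1$ otherwise. In run $(\alpha,\beta)\in(\mathbb F_p^*)^2$ and position $x\in[m]$, place the component $W(\alpha\psi(\beta x))$.

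**Proposition 1.** *For every prime $p\ge5$, this design $O$ is pair-balanced, with $d_H(O)\ge m-3$ and $r_{ave}(O)<5(m+2)/(m-1)^2$. There is an LHD $X$ such that $(X,O)$ is marginally coupled and $\mathrm{eff}_q(X)\ge1/2-\mathcal O(\sqrt{\log m/m})$ for $q=1,2$.*

**Example 2.** Let $p=5$, so that $m=4$ and $n=16$. Let $B_1,\ldots,B_4$ be $(0,1),(1,3),(2,0),(3,2)$. Their minimum $L_1$-distance is $3$ and their minimum squared $L_2$-distance is $5$. Following the rotation of Lin, Mukerjee and Tang (2009), give run $(\alpha,\beta)$ the quantities
$$(4B_\alpha+B_\beta+1,\ \ 4B_\beta-B_\alpha+4),$$
with constants added coordinatewise. The first two columns resolve $O$ by $\alpha$ and the last two by $\beta$. Here $d_1(X)=5\cdot3=15$ and $d_2(X)^2=17\cdot5=85$. The WLX design of this size has $d_1(X)\le6$ and $d_2(X)^2\le13$.

## 4. Optimal QS designs for general $k$

### 4.1 Upper bounds

A large Hamming distance limits the supply of resolutions. The following bounds need neither pair balance nor any arithmetic condition on $m$.

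**Theorem 2.** *Let $(X,O)$ be marginally coupled with $n=km$, $k\ge2$, and put $\lambda=m-d_H(O)$. For $q=1,2$:*

(i) *if $\lambda=1$, then $\mathrm{eff}_q(X)\le(1+1/m)k^{-q}$;*

(ii) *along any sequence of designs with $k\log k\cdot\log(2\lambda)=o(\log m)$, we have $\mathrm{eff}_q(X)\le(1+o(1))k^{-q}$;*

(iii) *if $\lambda<m$, then $\mathrm{eff}_q(X)\le e_q(k)/(1-\lambda/m)$.*

By (i), the distance $m-2$ in Theorem 1 cannot be raised. By (ii), when $\lambda$ is bounded and $k=o(\log m/\log\log m)$, the $L_1$-distance of WLX is asymptotically the best possible. This is an asymptotic extension of their bound for $k=2$.

### 4.2 A matching construction

For fixed $k$, part (ii) shows that no asymptotic gain is possible while $\lambda=m^{o(1)}$. If $\lambda$ may be a small fraction of $m$, the bound in (iii) can be approached.

**Theorem 3.** *For every $0<\varepsilon<1$ there is an integer $M$ such that the following holds for all sufficiently large multiples $m$ of $M$ and all $2\le k\le m+1$. There is a pair-balanced, marginally coupled design with $n=km$ runs and*
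$$d_H(O)\ge(1-\varepsilon)m,\qquad r_{ave}(O)\le15/\sqrt m,\qquad \mathrm{eff}_q(X)\ge e_q(k)-\varepsilon\quad(q=1,2).$$

These values of $m$ include $p-1$ for a positive proportion of the primes $p$. For $k=3$, the optimal limiting efficiencies are $5/6$ and $7/9$, compared with $1/3$ and at most $1/9$ in WLX. The Hamming distance and the correlation rate in Theorem 3 are weaker than theirs. Theorem 2(ii) shows that some loss of Hamming distance is necessary for small $k$.

## 5. Discussion

Marginal coupling forces clustering when $d_H(O)=m-1$. Giving up one unit of Hamming distance removes the whole asymptotic loss for the design sizes of Corollary 1.

Several questions remain. We have not obtained Theorem 1 for general $m$, for odd $k$ or for $k>m/5$. For $m=p-1$ and Hamming distance $m-3$, our improvement for all primes covers only $k=m$. A factor of order $\log\log m$ separates Theorem 1 from Theorem 2(ii). Finally, the constants in Theorems 1 and 3 are large, so Section 3.2 is the construction suited to small experiments.

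## Appendix: Proofs

**Proof of Lemma 1.** Generate the columns of $X$ independently. For each column, draw a resolution, order its classes uniformly, order the runs within each class uniformly, and assign the levels $1,\ldots,n$ in the resulting order. The design is marginally coupled.

Fix two runs and condition on the resolution. If they share a class, the absolute difference of their levels has first two moments $(m+1)/3$ and $m(m+1)/6$. Otherwise the moments are $m(k+1)/3$ and $\{m^2k(k+1)+m^2-1\}/6$. The unconditional moments are therefore at least
$$\frac n3\Big(1+\frac1k-\sigma\Big)\qquad\text{and}\qquad\frac{n^2}6\Big\{(1-\sigma)\Big(1+\frac1k\Big)+\frac1{k^2}\Big\}-\frac16 .$$
By Hoeffding's inequality, $m^{-1}\sum_j|x_{uj}-x_{vj}|^q/n^q$ falls more than $\sqrt{\log n/m}$ below its mean with probability at most $n^{-2}$. There are $n(n-1)$ choices of $\{u,v\}$ and $q$, so some outcome avoids all these events. Normalizing gives the result. ∎

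**Proof of Lemma 2.** Runs $(a_1,b_1)$ and $(a_2,b_2)$ agree at $(y,i)$ exactly when $(a_1+a_2)y=b_1+b_2$. Hence, for distinct runs,
$$A=\begin{cases}2,&a_1\ne a_2\ \text{ and }\ \mathrm{Tr}\{(b_1+b_2)/(a_1+a_2)\}=0,\\0,&\text{otherwise.}\end{cases}\tag{2}$$
Let $\mathrm{tr}:\mathbb F_s\to\mathbb F_2$ be the trace, and choose $\omega\in\mathbb F_s$ with $\mathrm{tr}(\omega)=1$. For $c\in\mathbb F_s$, give the run $(a+c\xi,b)$ the color $T(b/\xi)+\omega c\in\mathbb F_s$. If two runs have the same color and $c_1\ne c_2$, then
$$\mathrm{Tr}\frac{b_1+b_2}{(c_1+c_2)\xi}=\mathrm{tr}\frac{T((b_1+b_2)/\xi)}{c_1+c_2}=\mathrm{tr}(\omega)=1 .$$
So $A=0$ within each of the $s$ colors, and the color classes are Latin squares. The separation property follows from the definition of the color. ∎

**Proof of Lemma 3.** We use Weil's bound for rational functions (Moreno and Moreno, 1991). If $\beta_1,\ldots,\beta_\nu\in F$ are distinct and $\alpha_1,\ldots,\alpha_\nu\in F$ are nonzero, then the sum of $(-1)^{\mathrm{Tr}\sum_j\alpha_j/(w+\beta_j)}$ over the non-poles $w\in F$ has modulus at most $(2\nu-2)\sqrt m+1$. With $1/0=0$, it follows that
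$$\Big|\frac1m\sum_{w\in F}(-1)^{\mathrm{Tr}\sum_j\alpha_j/(w+\beta_j)}\Big|\le\frac{3\nu}{\sqrt m}.\tag{3}$$
In particular, $|K_0|=m/4+\mathcal O(\sqrt m)$.

*One random coset.* Choose an $\mathbb F_s$-subspace $Z$ with $\tau\notin Z$ and size $N$, where $\eta^{-1}\log m\le N<s\eta^{-1}\log m$. Put $Z'=Z+\mathbb F_s\tau$. Fix $a\notin Z'$ and $\delta\ne0$, and define
$$Y(\xi)=\mathbf 1\{a+c\xi\in K_0\text{ for all }c\in\mathbb F_s^*\},\qquad Y'(\xi)=Y(\xi)\,\mathbf 1\{T(\delta/\xi)=0\}.$$
Let $w$ be uniform on $F$. For $z\in Z$, $Y(w+z)$ is the indicator that the $2(s-1)$ bits
$$\mathrm{Tr}\frac{c^{-1}}{w+z+a/c},\qquad\mathrm{Tr}\frac{c^{-1}}{w+z+(a+\tau)/c}\qquad(c\in\mathbb F_s^*)$$
all equal one. The indicator $Y'(w+z)$ also requires the $\log_2s$ bits $\mathrm{Tr}\{\beta\delta/(w+z)\}$ to vanish, where $\beta$ runs over an $\mathbb F_2$-basis of $\mathbb F_s$.

The sum $Z+\mathbb F_s\tau+\mathbb F_sa$ is direct, so the $(2s-1)N$ poles that arise as $z$ varies are distinct. Bits that share a pole have $\mathbb F_2$-independent numerators. By (3), every nonempty product of the signs $(-1)^{\rm bit}$ has mean at most $6sN/\sqrt m$ in modulus. The bits thus form a small-bias space in the sense of Naor and Naor (1993).

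Let $S$ be either $N^{-1}\sum_z\{Y(w+z)-\mu\}$ or $N^{-1}\sum_z\{Y'(w+z)-\mu/s\}$. As a multilinear polynomial in the signs, $S$ has absolute coefficient sum at most one. This norm is submultiplicative, so $e^{\theta S}$ has norm at most $e^{|\theta|}$. The constant coefficient of $e^{\theta S}$ is its mean under independent fair bits, which is at most $e^{\theta^2/(8N)}$ by Hoeffding's lemma. Therefore
$$\mathbb E\,e^{\theta S}\le e^{\theta^2/(8N)}+6sNm^{-1/2}e^{|\theta|}.$$
Taking $\theta=\pm\frac14\log m$ gives $\Pr(|S|>\eta)\le4m^{-\eta/4+\eta/128}$ for large $m$. Call $w$ *bad* for $(a,\delta)$ if either version of $S$ has $|S|>\eta$. For large $m$ this has probability at most $m^{-\eta/5}$.

*The set $U$.* Take $R=\lceil15/\eta^2\rceil$ independent uniform elements $w_1,\ldots,w_R$. For a given $(a,\delta)$, at least $\eta R$ of them are bad with probability at most $2^Rm^{-3}$. There are at most $m^2$ pairs $(a,\delta)$. Also, the $w_i$ are $\mathbb F_s$-independent modulo $Z'$ with probability $1-o(1)$. So we can fix $w_i$ that are independent modulo $Z'$ and of which fewer than $\eta R$ are bad for each pair.

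Put $U=\bigcup_i(w_i+Z)$. Its $RN\ge\log m$ elements are nonzero and pairwise non-proportional. For all $a\notin Z'$ and $\delta\ne0$,
$$\Big|\frac1{|U|}\sum_{\xi\in U}Y(\xi)-\mu\Big|\le2\eta,\qquad\Big|\frac1{|U|}\sum_{\xi\in U}Y'(\xi)-\frac\mu s\Big|\le2\eta.\tag{4}$$

*The set $K$.* Let $\Lambda=Z'+\sum_i\mathbb F_sw_i$, so $|\Lambda|=s^{R+1}N$. A *piece* is a nonempty intersection of $K_0$ with a coset of $\Lambda$ other than $\Lambda$ itself. Each piece is invariant under adding $\tau$. A piece containing $a$ contains every line $a+\mathbb F_s\xi\subseteq K_0$ with $\xi\in U$. By (4), its size is at least $(\mu-2\eta)|U|\ge\eta|U|$. Together the pieces have at least $|K_0|-|\Lambda|\ge m/5$ elements.

Collect pieces until their total size first reaches $k$. At least $k/|\Lambda|$ pieces are used, and the excess over $k$ is even and less than $|\Lambda|$. Remove the excess in pairs $\{a,a+\tau\}$, taking at most $\eta|U|$ elements from each piece. Each piece can supply at least $\eta|U|/2$ elements, so this is possible when
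$$k\ge2|\Lambda|^2/(\eta|U|).$$
The right side is at most $C\log m$ for some $C=C(s,\eta)$. Let $K$ be the remaining set. Lines through $a\in K$ are disjoint apart from $a$, so the removal destroys at most $\eta|U|$ of them. Both inequalities now follow from (4). ∎

**Proof of Theorem 1.** (i) The consecutive differences of $0,1,g,\ldots,g^{m-2}$ are $1$ and $(1+g)g^j$ for $0\le j\le m-3$. They cover each nonzero element once, except that $1+g^{-1}$ is missing and $1$ occurs twice. In $V$, therefore, $(y_0,0)$ is missing and $(y_0,1)$ occurs twice.

In $L_a$, an ordered pair $(\alpha,\beta)$ of distinct components is adjacent once for each consecutive difference that $\pi_a$ maps to $\alpha+\beta$. Its count is
$$1-\mathbf 1\{ay_0=\alpha+\beta\}+\mathbf 1\{(a+\tau)y_0=\alpha+\beta\}.$$
Since $K+\tau=K$, these counts sum to $k$ over $a\in K$.

(ii) This follows from (2). The value $A=2$ occurs when $b_1=b_2$.

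(iii) Let $\rho(e)$ be the correlation of $\varphi(x)$ and $\varphi(x+e)$ for uniform $x$. The centered label is proportional to $\sum_i2^{-i}(-1)^{h_i(x)}$. If $i<j$, changing $x_i$ flips $h_i$ and fixes $h_j$, so all cross terms in the covariance vanish.

The function $h_i(x)+h_i(x+e)$ is affine in $x$. It is balanced unless $e$ vanishes on the $2\lfloor(\ell-i)/2\rfloor$ coordinates in the products of $h_i$, which leaves at most $2^{i+1}$ vectors $e$. Hence
$$\sum_e|\rho(e)|\le\frac{\sum_{i=1}^\ell4^{-i}2^{i+1}}{\sum_{i=1}^\ell4^{-i}}=\frac6{1+2^{-\ell}}<6 .$$
As $\rho(0)=1$, we get $\sum_{e\ne0}|\rho(e)|<5$. The columns of $O$ at positions $z,z'\in V$ have correlation $k^{-1}\sum_{a\in K}\rho(\pi_a(z+z'))$. Each $\pi_a$ is a linear bijection, so for fixed $z$ the absolute correlations with the other $m-1$ columns sum to less than $5$.

(iv) and (v) We may assume $\varepsilon<1$. Choose $0<\eta\le\mu/4$ so small that
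$$\frac{\mu(1-1/s)-5\eta}{(1+\eta)(\mu+2\eta)}>1-\frac1s-\frac\varepsilon2,\tag{5}$$
and apply Lemma 3. We use the following form of the theorem of Pippenger and Spencer (1989), which is contained in Kahn (1996). For fixed $s$ and $\eta$ and large $\Delta$, an $s$-uniform hypergraph with maximum degree at most $\Delta$, in which two vertices share at most one edge, has chromatic index at most $(1+\eta)\Delta$.

The lines in $K$ with directions in $U$ form such a hypergraph, with $\Delta=(\mu+2\eta)|U|\to\infty$. Partition them into $J=\lceil(1+\eta)\Delta\rceil$ matchings, allowing empty ones, and use these in Step 4.

Runs $(a,b)$ and $(a',b')$ with $a\ne a'$ share a class only if the line through $a$ and $a'$ is selected. This has probability at most $1/J=o(1)$. Now let $a=a'$. Distinct lines through $a$ belong to distinct matchings. By Lemmas 2 and 3 with $\delta=b+b'$, the runs are separated with probability at least $\{\mu(1-1/s)-5\eta\}|U|/J$.

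By (5), Lemma 1 applies with $\sigma=1/s+\varepsilon/2$ for large $m$. Since $n\le m^2$, its error term is eventually below $\varepsilon/2$. ∎

**Proof of Proposition 1.** The square $(\beta x)_{\beta,x}$ is pair-balanced, because the adjacent pair $(c,c')$ occurs exactly at $\beta=c'-c$ and $x=c/\beta\ne-1$. For fixed $\alpha$, our runs form a level permutation of this square. Hence $O$ is pair-balanced and is resolved by $\alpha$.

For fixed $\beta$, the runs form a column permutation of the square $(W(\alpha x))_{\alpha,x}$, so $O$ is also resolved by $\beta$. That square has $r_{ave}<5(p+1)/(p-2)^2$, by a bound of Wang, Xiao and Xu (2018) restated in the appendix of WLX. Each correlation of $O$ is the average of the correlations in these $m$ squares, so the same bound holds for $O$.

Outside the positions $1/\beta$ and $1/\beta'$, two distinct runs agree only if $\alpha-\alpha\beta x=\alpha'-\alpha'\beta'x$. This equation has at most one solution, so $A\le3$. Finally, distinct runs share a class in at most one of the two resolutions. Lemma 1 applies with $\sigma=1/2$. ∎

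**Proof of Theorem 2.** For a distribution on the real line, let $\Gamma_q=\mathbb E|Y-Y'|^q$, where $Y,Y'$ are independent draws. This is a concave function of the distribution: $\Gamma_1=2\int\Phi(1-\Phi)$ for the distribution function $\Phi$, and $\Gamma_2$ is twice the variance. For the uniform distribution on $N$ consecutive integers, its value is
$$\gamma_q(N)=(1-N^{-2})N^q/(3q).$$
We also use $\mathrm{eff}_q(X)\le3q\,d_q(X)^q/(mn^q)$. If $B$ is a class of a resolution and $v\notin B$, counting by positions gives
$$\sum_{u\in B}A(u,v)=m.\tag{6}$$

(i) If $\lambda=1$, every term in (6) equals one. So two distinct runs share a class exactly when $A=0$, and the resolution is unique. One class then occupies $m$ consecutive levels in every column of $X$. Averaging over its pairs gives $d_q(X)^q\le(m+1)m^q/(3q)$, which proves (i). The same average bounds every single-resolution design, including those of WLX.

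For the other two parts, define a random pair $(u,v)$. Choose a position and a component uniformly, and then choose a uniform ordered pair of distinct runs among the $k$ runs having that component in that position. Both marginals are uniform, and
$$\Pr(v\mid u)=\frac{A(u,v)}{m(k-1)}\qquad(v\ne u).$$
Marginal coupling gives $f_j(u)\ne f_j(v)$ for every $j$.

(ii) We use an entropy increment, in the spirit of Tao (2006). Write $H$ for entropy and $I$ for mutual information. The last display gives
$$I(u;v)\le\log\{\lambda k/(k-1)\}\le\log(2\lambda).$$

Given a partition of the runs into cells, let $S$ and $S'$ be the cells of $u$ and $v$. Let $u'$ be a fresh uniform draw from $S$, and put $\theta_j=\Pr\{f_j(u)\ne f_j(u')\}$. Fix $0<\varepsilon<1$. Start from the trivial partition, and refine it by $f_j$ as long as some $j$ has $\theta_j>\varepsilon/k^2$. Each column is used at most once, so the process stops.

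Consider one refinement. Let $P_S\in\mathbb R^k$ be the distribution of $f_j$ on the cell $S$, so that $\mathbb E\|P_S\|^2=1-\theta_j$. The increase in $I(S;S')$ is the expected Kullback–Leibler divergence of the law of $(f_j(u),f_j(v))$ given $(S,S')$ from $P_S\otimes P_{S'}$. The first law is supported off the diagonal. The increase is therefore at least
$$\mathbb E\{-\log(1-\langle P_S,P_{S'}\rangle)\}\ge\mathbb E\langle P_S,P_{S'}\rangle .$$
A sum of $k$ probability vectors in $\mathbb R^k$ has squared norm at least $k$. Apply this to the $k$ runs with a given component in a given position, and average. We obtain
$$k(1-\theta_j)+k(k-1)\,\mathbb E\langle P_S,P_{S'}\rangle\ge k .$$
So the increase is at least $\theta_j/(k-1)$. Since $I(S;S')\le I(u;v)$, the values $\theta_j$ used in all the refinements sum to at most $(k-1)\log(2\lambda)$.

In the same refinement, $H(S)$ increases by $H(f_j(u)\mid S)$. As $u$ and $u'$ are independent given $S$, Fano's inequality yields
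$$H(f_j(u)\mid S)\le H(f_j(u)\mid f_j(u'))\le\theta_j\log(ek/\theta_j)\le\theta_j\log(ek^3/\varepsilon).$$
The final partition therefore has $H(S)\le k\log(2\lambda)\log(ek^3/\varepsilon)=o(\log m)$. Since $H(S)=\mathbb E\log(n/|S|)$, Markov's inequality gives
$$\Pr(u=u')=\mathbb E|S|^{-1}\le n^{-1/2}+2H(S)/\log n=o(1).$$

Write $x_{uj}=m(f_j(u)-1)+y_{uj}$, where $y_{uj}$ is uniform on $[m]$. Concavity gives $\mathbb E|y_{uj}-y_{u'j}|^q\le\gamma_q(m)$. In the final partition every $\theta_j\le\varepsilon/k^2$, so
$$\mathbb E|x_{uj}-x_{u'j}|^q\le\gamma_q(m)+\theta_jn^q\le m^q\{1/(3q)+\varepsilon\}.$$
The sum of the left side over $j$ is at least $\Pr(u\ne u')\,d_q(X)^q$. Hence $\mathrm{eff}_q(X)\le(1+6\varepsilon+o(1))k^{-q}$, and $\varepsilon$ is arbitrary.

(iii) Given $u$, draw $v$ and $v'$ independently from $\Pr(\cdot\mid u)$. Then $\Pr(v=v')\le\lambda/m$. Fix a column $j$. By (6), if $u$ is uniform on a class $B$ of $f_j$, then $v$ is uniform outside $B$. By concavity, $\mathbb E|x_{vj}-x_{v'j}|^q$ is at most its value when we choose $B$ uniformly and then choose $v,v'$ independently and uniformly outside $B$.

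In this experiment, a given ordered pair of equal classes has probability $1/\{k(k-1)\}$. A given ordered pair of unequal classes has probability $(k-2)/\{k(k-1)^2\}$. The law is thus a mixture of two independent uniform runs, with weight $1-(k-1)^{-2}$, and two independent runs from one uniform class, with weight $(k-1)^{-2}$. It follows that
$$\mathbb E|x_{vj}-x_{v'j}|^q\le\Big\{1-\frac1{(k-1)^2}\Big\}\gamma_q(n)+\frac{\gamma_q(m)}{(k-1)^2}\le e_q(k)\frac{n^q}{3q}.$$
Summing over $j$ gives $(1-\lambda/m)\,d_q(X)^q\le e_q(k)\,mn^q/(3q)$. ∎

**Proof of Theorem 3.** Fix an integer $h\ge1+2/\varepsilon$ and put $M=2\{(2h)!\}^h$.

*A basic array.* For $2\le\kappa\le2h$, let $G=G_0\times\mathbb Z_\kappa^h$, where $G_0$ is dihedral of order $m/\kappa^h$. Müyesser and Pokrovskiy (2025) proved that every sufficiently large non-abelian group is sequenceable. So $G$ has an ordering $g_1,\ldots,g_m$ whose quotients $g_j^{-1}g_{j+1}$ are the distinct non-identity elements. As observed by Gordon (1961), the Latin square $(bg_j)_{b\in G,\,j\in[m]}$ is then pair-balanced.

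Choose $\iota:G_0\to[h]$ with fibers of size at most $\lceil|G_0|/h\rceil$. Let $\mathbf e_i$ be the unit vectors of $\mathbb Z_\kappa^h$. For each $a\in\mathbb Z_\kappa$, apply to the square the level permutation
$$(x,y)\mapsto(x,\ y+a\mathbf e_{\iota(x)}),$$
and stack the $\kappa$ results. This array is pair-balanced, and its runs are indexed by $(a,x,y)$ with $b=(x,y)$.

Runs $(a,x,y)$ and $(a',x',y')$ agree at the position $g_j=(x^*,y^*)$ exactly when
$$x=x'\qquad\text{and}\qquad y-y'=(a'-a)\,\mathbf e_{\iota(xx^*)}.\tag{7}$$
For distinct runs, this forces $a\ne a'$ and determines $\iota(xx^*)$. Thus $A\le m/h+\kappa^h\le\varepsilon m$ for large $m$.

*Its resolutions.* Put $t=a+\sum_iy_i$, so that $(x,t,y)$ also indexes the runs. Color this run by $\sum_{i=1}^h\psi_{x,t,i}(y_i)\in\mathbb Z_\kappa$, where the $\psi_{x,t,i}$ are independent uniform permutations of $\mathbb Z_\kappa$. By (7), two distinct runs with $A>0$ have the same $(x,t)$ and differ in exactly one coordinate of $y$. Their colors differ, so the coloring is a resolution.

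Runs with different $(x,t)$ have the same color with probability $1/\kappa$. If two runs have the same $(x,t)$ and differ in $w\ge1$ coordinates of $y$, their color difference is a sum of $w$ independent uniform nonzero elements of $\mathbb Z_\kappa$. It vanishes with probability
$$\frac1\kappa+\Big(1-\frac1\kappa\Big)\Big(\frac{-1}{\kappa-1}\Big)^w\le\frac1{\kappa-1}.$$

*Stacking.* If $k\le2h$, use one basic array with $\kappa=k$. Otherwise write $k$ as a sum of integers in $[h,2h]$ and stack the corresponding arrays. Label the components of each array by an independent uniform bijection onto $[m]$. This preserves pair balance and the resolutions.

Lemma 1 applies with $\sigma=1/(k-1)$ in the first case and with $\sigma=1/(h-1)\le\varepsilon/2$ in the second. In both cases $\mathrm{eff}_q(X)\ge e_q(k)-\varepsilon$ for large $m$.

For runs from different arrays, $A$ is the number of fixed points of a uniform permutation. It reaches $\varepsilon m$ with probability at most $1/\lceil\varepsilon m\rceil!$. Since $n\le m(m+1)$, we have $d_H(O)\ge(1-\varepsilon)m$ with probability $1-o(1)$.

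Within one Latin square, a column correlation has the form $r=m^{-1}\sum_{\alpha}z(\alpha)z(\phi(\alpha))$. Here $\phi$ is a fixed permutation without fixed points, and $z$ is the standardized random label, with $|z|\le\sqrt3$. In the expansion of $m^2r^2$, at most $3m$ terms repeat an argument, and each is at most $9$. Each other term has mean at most $27/(m-3)$ in modulus, because the conditional mean of the fourth label is minus the sum of the other three divided by $m-3$.

So $\mathbb Er^2\le54/(m-3)$, and averaging over squares and column pairs gives $\mathbb E\,r_{ave}(O)\le\sqrt{54/(m-3)}$. For large $m$, Markov's inequality gives $r_{ave}(O)\le15/\sqrt m$ with probability at least $1/2$. Some labeling therefore meets both requirements. ∎
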